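\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dc}{\Delta_{\rm c}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Finite-size scaling of the first eigenvector\\ of random regular graphs with biased signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edges of a random regular graph of fixed degree $K\ge3$ on $N$ vertices are given independent signs of mean $\Delta$. Kabashima, Takahashi and Watanabe predicted that the first eigenvector of the resulting matrix becomes magnetized at $\Dc=1/\sqrt{K-1}$. From simulations they proposed that its mean magnetization scales as $N^{-1/6}F(N^{1/3}(\Delta-\Dc)/\Dc)$. We prove this scaling law for each fixed argument of $F$, and express $F$ through the boundary value of the ground state of the stochastic Airy operator. More generally, for $0\le\Delta\le\Dc+O(N^{-1/3})$ we determine the joint limit laws of the top eigenvalues, the magnetizations of their eigenvectors, and the eigenvector components at random vertices. The proof counts non-backtracking walks of length about $N^{1/3}$ and controls repeatedly traversed edges by an inequality for permanents.
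\end{abstract}

\section{Introduction}
A common way to find a hidden ordering in noisy pairwise data is to read it off the first eigenvector of the data matrix. In a spherical spin model, the same vector is the mode that orders first. In both settings the eigenvector aligns with the hidden direction only when the signal exceeds a threshold. Data sets and simulations are finite, so one also needs to know how this transition is rounded at size $N$.

For dense Gaussian matrices the answer is known. The transition of Baik, Ben Arous and P\'ech\'e \cite{BBP} takes place in a window of width $N^{-1/3}$. Bloemendal and Vir\'ag \cite{BV1,BV2} showed that the top eigenvalues in the window are described by the stochastic Airy operator \cite{RRV} with a Robin boundary condition. Critical eigenvector overlaps of dense matrices were determined in \cite{BW,BWZ}.

Kabashima, Takahashi and Watanabe \cite{KTW} raised the corresponding question at bounded degree. Their \emph{single degree model} is a random $K$-regular graph with independent signs of mean $\Delta$. The cavity method gave them the threshold $\Dc=1/\sqrt{K-1}$. It did not give the finite-size behavior of the magnetization $M=|N^{-1}\sum_xv(x)|$ of the first eigenvector, normalized by $|v|^2=N$. From a collapse of sample averages they proposed that
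\begin{equation}\label{hyp}
\E M\simeq N^{-1/6}F(\lambda),\qquad \Delta=\Dc(1+\lambda N^{-1/3}),
\end{equation}
for an unknown function $F$ that grows like $\lambda^{1/2}$ at $+\infty$ and vanishes at $-\infty$.

The closest rigorous results concern other regimes. Non-backtracking outliers of weighted sparse graphs are understood away from the threshold \cite{SM}. For unbiased signs, the norm is at most $2\sqrt{K-1}+o(1)$ \cite{MOP}, and Sodin obtained the Tracy--Widom law when the degree grows like a suitable power of $N$ \cite{Sod}. For \emph{unsigned} random regular graphs of fixed degree, Huang, McKenzie and Yau proved the Tracy--Widom law \cite{HMY}, and He, Huang and Yau proved that edge eigenvectors are Gaussian \cite{HHY}, sharpening \cite{BS}. These works do not treat a critical signal. Nor is the bias a finite-rank perturbation of their models: given the graph, the mean of our matrix is $\Delta$ times the adjacency matrix.

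Here we prove (\ref{hyp}) for every fixed $K\ge3$ and $\lambda\in\R$, identify $F$, and establish both predicted asymptotic properties (Theorem~\ref{thmF}). This rests on a description of the top eigenpairs in and below the window (Theorem~\ref{thmmain}).
\begin{itemize}
\item In the window, the rescaled eigenvalues and magnetizations converge jointly to the negated eigenvalues of the stochastic Airy operator and the absolute boundary values of its eigenfunctions.
\item Below the window, that is, if $\Delta\ge0$ and $N^{1/3}(\Dc-\Delta)\to\infty$, the first eigenvalue has Tracy--Widom fluctuations. Moreover $\sqrt N\,M\,(1-\Delta/\Dc)/\sqrt{1-\Delta^2}$ converges in law to the modulus of an independent standard Gaussian.
\item In both cases the empirical distribution of the components of $v$ tends to the standard Gaussian, and all components are at most $N^{o(1)}$ in modulus.
\end{itemize}

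We use the moment method of Soshnikov \cite{Sos}, in the non-backtracking form due to Feldheim and Sodin \cite{FS,Sod}. At fixed degree an additional traversal of an edge costs only a constant factor, while the walks have about $N^{1/3}$ steps. The main new step is to bound the sum over all third and later traversals by a permanent, and the permanent by the norm of a Green function on a small subgraph. Local laws and the results of \cite{HMY,HHY} are not used.

Section~2 defines the model and the limit objects. Section~3 develops the expansion. Section~4 applies it to a Gaussian reference model, to the single degree model and to the scaling function. Section~5 is a summary.

\section{Model definition}
Fix $K\ge3$ and let $G$ be a uniform simple $K$-regular graph on $N$ vertices, with $NK$ even. The symmetric matrix $J$ vanishes off the edges of $G$. On the edges its entries are independent signs of mean $\Delta=\Delta_N\in[0,1]$. Put
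\[
q=K-1,\quad \Dc=q^{-1/2},\quad \theta=\frac{\Delta}{\Dc},\quad \kappa=1-\frac1q,\quad A=\frac{Kq}{(q-1)^2},\quad \omega=(AN)^{1/3}.
\]
We consider a critical and a subcritical regime, each with its own scales $\chi$ and $\delta$:
\[
\begin{array}{llll}
\text{(C)}&\omega(\theta-1)\to w\in\R,&\chi=\kappa\omega^2,&\delta=1;\\[2pt]
\text{(S)}&\omega(\theta-1)\to w=-\infty,\quad&\chi=(1-\Delta^2)/(1-\theta)^2,\quad&\delta=1/(\omega(1-\theta)).
\end{array}
\]
Every sequence with $\Delta\le\Dc+O(N^{-1/3})$ has a subsequence of one of these kinds. In both regimes $\chi\asymp(\omega\delta)^2$, and $\omega^{-1}\le\delta\le1$ for large $N$.

Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of $J$. Choose an orthogonal eigenbasis $(v_i)$ with $|v_i|^2=N$ uniformly at random; in particular, each $v_i$ has a random sign. Define
\[
\xi_i=\omega^2\Bigl(\frac{\Lambda_i}{\sqrt q}-2\Bigr),\qquad M_i=\Bigl|\frac1N\sum_xv_i(x)\Bigr|,\qquad \hat M_i=\sqrt{N/\chi}\;M_i .
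\]
Let $x_0,x_1,\dots$ be independent uniform vertices.

For a standard Brownian motion $\beta$, the stochastic Airy operator on $L^2(\R_+)$ is defined by the quadratic form
\begin{equation}\label{form}
\int_0^\infty(\phi'^2+y\phi^2)\,dy+2\int_0^\infty\phi^2\,d\beta-w\,\phi(0)^2 .
\end{equation}
The value $w=-\infty$ stands for the condition $\phi(0)=0$. Almost surely the spectrum is discrete, simple and bounded below \cite{RRV,BV1}. We write it as $-\zeta_1(w)<-\zeta_2(w)<\cdots$, with normalized eigenfunctions $\phi_i^w$. The law of $\zeta_1(-\infty)$ is the Tracy--Widom law of the Gaussian orthogonal ensemble (GOE).

Constants $c,C$ may depend on $K$, on an upper bound for $\omega(\theta-1)$ and on the moment being computed. We write $(K)_d=K(K-1)\cdots(K-d+1)$.

\section{Non-backtracking approach to the first eigenvalue problem}
\subsection{Expansion in diagrams}
Let $U_n$ be the Chebyshev polynomials of the second kind. Put $P_0=U_0$, $P_1=U_1$, $P_n=U_n-q^{-1}U_{n-2}$ for $n\ge2$, and $X=J/(2\sqrt q)$. By the usual three-term recursion, $q^{n/2}P_n(X)_{xy}$ is the sum, over non-backtracking walks of $n$ steps from $x$ to $y$, of the product of the signs along the walk. In this section all walks are non-backtracking.

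For $t>0$ let $h=2\lceil t\omega^2\rceil$. The coefficient of $U_n$ in $(z^h+z^{h+1})/2$ is
\[
a_t(n)=\frac{n+1}{h'+1}\,2^{-h'-1}\binom{h'+1}{(h'-n)/2},
\]
where $h'\in\{h,h+1\}$ has the parity of $n$. We reset $a_t(n)$ to zero for $n>\omega\log N$ and define
\[
f_t=\sum_na_t(n)U_n=\sum_nb_t(n)P_n,\qquad b_t(n)=\sum_{j\ge0}q^{-j}a_t(n+2j).
\]
Put $c_t=(2\sqrt\pi\,t^{3/2})^{-1}$ and $\psi_t(\tau)=c_t\tau e^{-\tau^2/4t}$. Stirling's formula gives, uniformly for $n=O(\omega)$,
\begin{equation}\label{asym}
a_t(n)\sim c_t\frac{n+1}{\omega^3}e^{-n^2/4t\omega^2},\qquad b_t(n)\sim c_t\frac{A+n/\kappa}{\omega^3}e^{-n^2/4t\omega^2},
\end{equation}
and for all $n$,
\begin{equation}\label{coef}
0\le a_t(n),\,b_t(n)\le C(n+1)\omega^{-3}e^{-cn^2/\omega^2}.
\end{equation}

Our observables are
\[
S(t)=\chi^{-1}\sum_{x,y}f_t(X)_{xy},\qquad R_{ab}(t)=Nf_t(X)_{x_ax_b}.
\]
In a joint moment, a factor $\operatorname{tr}f_t(X)$ can be replaced by $R_{aa}(t)$ with a label $a$ used nowhere else, so traces are included. Let $S^\circ$ and $R^\circ_{ab}$ be the observables with the term $n=0$ removed.

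A product $O_1^\circ\cdots O_k^\circ$ of these, with parameters $t_1,\dots,t_k$, is a sum over $k$ nonempty walks. The ends of the $S$-walks are called \emph{free}; let $k_0$ be their number. The remaining ends are grouped by their labels into \emph{blocks} $I$, and the ends in a block must lie at one vertex. Averaging over the $x_a$ leaves the prefactor
\begin{equation}\label{alpha}
\alpha=\chi^{-k_0/2}\prod_IN^{|I|/2-1},\qquad \alpha\,\omega^{-2k}\asymp\delta^{-k_0}\omega^{-2k_0+\sum_I(|I|/2-3)}.
\end{equation}

Let $H$ be the union of the walks. Suppress its vertices of degree two that carry no end. The result is a \emph{diagram} $D$: a multigraph covered by $k$ walks, in which each block sits at one vertex and each vertex without ends has degree at least three. Edges, including loops, have two half-edges, and a walk never leaves a vertex through the half-edge by which it has just arrived. Diagrams are taken up to isomorphism. They have no nontrivial automorphisms, because the walks cover them.

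The graph $H$ is the subdivision of $D$ with some lengths $\ell=(\ell_e)$. Put $|\ell|=\sum_e\ell_e$, and let $Z(D,\ell)$ be the number of embeddings of $H$ in $G$. An edge $e$ of $D$ is \emph{single}, \emph{double} or \emph{heavy} if its total number $m_e$ of traversals is $1$, $2$ or at least $3$. Averaging over the signs gives
\begin{equation}\label{exp}
\E[O_1^\circ\cdots O_k^\circ\mid G]=\alpha\sum_{D,\ell}q^{-|\ell|}Z(D,\ell)\prod_{i=1}^kb_{t_i}(n_i)\prod_e\varrho_e^{\ell_e},\qquad \varrho_e=q^{1-m_e/2}\Delta^{\one\{m_e\text{ odd}\}},
\end{equation}
where $n_i$ is the length of walk $i$. Thus $\varrho_e=\theta$ on single edges and $\varrho_e=1$ on double edges. All terms are nonnegative, and they vanish unless $|\ell|\le k\omega\log N$.

\subsection{Small subgraphs of the random graph}
For a multigraph $D$ with $\nu$ vertices, $s$ edges and degrees $d_x$, put
\begin{equation}\label{Zbar}
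\bar Z(D)=\prod_xN^{1-d_x/2}(Kq)^{-d_x/2}(K)_{d_x}\le C^sN^{\nu-s}.
\end{equation}
Then $q^{|\ell|}\bar Z(D)=(NK)^{-|\ell|}\prod_{x\in H}N(K)_{d_x}$. In the configuration model, $|\ell|\le N^{0.4}$ prescribed disjoint pairs of half-edges are matched with probability $(1+o(1))(NK)^{-|\ell|}$. That model is simple with probability bounded below. Hence
\begin{equation}\label{first}
\E Z(D,\ell)\le Cq^{|\ell|}\bar Z(D)\qquad(|\ell|\le N^{0.4}).
\end{equation}

Put $\eta=1/\log N$ and $\rho=e^\eta q^{-1/2}$. For a graph $H$, let $\Gamma_H(x,y)$ be the sum of $\rho^{\text{length}}$ over the nonempty walks in $H$ from $x$ to $y$.

\begin{lemma}\label{graph}
There is an event $\cG$, depending only on $G$ and of probability $1-o(1)$, on which the following hold with deterministic error terms.
\begin{itemize}
\item[(a)] Every subgraph $H$ with at most $N^{0.4}$ edges satisfies $\|\Gamma_H\|\le N^{o(1)}$.
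\item[(b)] Fix a multigraph $D$ and a set $E_0$ of edges whose removal leaves a forest. Then $Z(D,\ell)=(1+o(1))q^{|\ell|}\bar Z(D)$, uniformly over $\ell$ with $|\ell|\le N^{0.4}$ and $\ell_e\ge\log^3N$ for $e\in E_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B$ be the unsigned non-backtracking matrix on the directed edges of $G$, and let $\Pi$ be the projection on constants. By Friedman's theorem \cite{Fr}, with probability $1-o(1)$ all adjacency eigenvalues other than the largest have modulus at most $2\sqrt q+o(1)$. By \cite[Proposition 3.1]{LP}, $B$ is unitarily similar to a direct sum of the scalar $q$, scalars $\pm1$, and triangular $2\times2$ blocks with bounded entries. The diagonal entries of a block solve $z^2-az+q=0$ for a nontrivial adjacency eigenvalue $a$. Therefore
\begin{equation}\label{gap}
\|B^L-q^L\Pi\|\le C(L+1)q^{(1/2+o(1))L}\qquad\text{for all }L.
\end{equation}

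Fix $g\ge2$. By (\ref{first}), the expected number of connected leafless subgraphs with cycle rank $g$ and at most $L=O(\log N)$ edges is at most $N^{1-g}q^L(\log N)^C$. Put $r_0=\lfloor0.2\log_qN\rfloor$ and $L_*=\lfloor0.9\log_qN\rfloor$. With probability $1-o(1)$ there is then no connected subgraph of rank at least $2$ with at most $4r_0+2$ edges, and none of rank at least $20$ with at most $21(L_*+1)$ edges. By (\ref{first}) and Markov's inequality, we may also assume that the numbers $Z_d$ of embeddings of the $d$-cycle satisfy
\begin{equation}\label{cycles}
\sum_{d\le2\log^2N}q^{-d}Z_d\le\log^3N .
\end{equation}
These properties and (\ref{gap}) define $\cG$.

(a) List the walks of length $L_*+1$ between two given vertices, and keep those that bring a new edge. Each kept walk after the first raises the cycle rank of the union, since it cannot create a new leaf. So at most $20$ are kept, and the union has $O(\log N)$ vertices. A ball of radius $r_0$ contains at most one cycle, so two vertices are joined by at most $2r_0+1$ walks of length at most $r_0$. Cutting a walk of length $L_*+1$ into five such pieces shows that every entry of $B^{L_*}$ is at most $\log^{10}N$.

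The non-backtracking matrix $B_H$ of $H$ therefore satisfies
\[
\rho^{L_*}\|B_H^{L_*}\|\le CN^{-0.45}N^{0.4}\log^{10}N\le\tfrac12 .
\]
For $L\le L_*$, the matrix $B_H^L$ is entrywise at most the restriction of $B^L$ to $H$. By (\ref{gap}), $\rho^L\|B_H^L\|\le Cq^{L/2}N^{-0.6}+N^{o(1)}\le N^{o(1)}$. Submultiplicativity now gives $\|\Gamma_H\|\le K\sum_{L\ge0}\rho^L\|B_H^L\|\le N^{o(1)}$.

(b) We may assume that all degrees are at most $K$. An \emph{immersion} is a graph homomorphism that is injective on the edges at each vertex. Put $L_0=\lceil\log^2N\rceil$. By (\ref{gap}), for $L\ge L_0$ all entries of $B^L$ are $(1+o(1))q^L/(NK)$.

In each subdivided edge of $E_0$ choose a subpath of $L_0+1$ edges, and delete everything between its first and last edge. This turns $H$ into a forest. Every immersion of the forest in $G$ has $(1+o(1))(q^{L_0}/NK)^{|E_0|}$ extensions to $H$. A forest with $m$ edges has exactly $(NK)^{-m}\prod_xN(K)_{d_x}$ immersions. Hence $H$ has $(1+o(1))q^{|\ell|}\bar Z(D)$ immersions. Moreover, a uniform immersion of $H$ restricts to the forest with density $1+o(1)$ relative to the uniform law. Under the latter law, different trees are independent, each vertex has a uniform image, and each path is mapped to a uniform walk.

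If an immersion is not injective, take two vertices with the same image at minimal distance $d\le\infty$ in $H$. If $d\le L_0$, a geodesic between them is mapped onto a cycle. There are $O(|\ell|)$ paths of each length in $H$, and for each one we may choose the deleted subpaths away from it. By (\ref{cycles}), this case has probability $O(|\ell|N^{-1}\log^3N)$. For a given pair at distance $d>L_0$, choose the deleted subpaths away from both vertices. They then lie in different trees, or at distance greater than $L_0$ in one tree, so they collide with probability $O(1/N)$. This case has total probability $O(|\ell|^2/N)$. Both bounds tend to zero.
\end{proof}

\subsection{Power counting}
Let $D$ be a diagram with $\nu$ vertices and $s$ edges, of which $j$ are heavy and $j'$ are single. Let $u$ be the number of walks that use only heavy edges, and let $u'$ be the number of other walks that use no double edge. Define the half-integers
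\[
\sigma=3\nu-2s-j-u-2k_0+\sum_I\Bigl(\frac{|I|}2-3\Bigr),\qquad \sigma'=\sigma-j'-u'+k_0 .
\]
We shall see that $\omega^\sigma$ governs the contribution of $D$ at $\Delta=\Dc$, and $\omega^{\sigma'}$ governs it at a fixed $\Delta<\Dc$.

When discussing $\sigma$, call the heavy edges \emph{short}. When discussing $\sigma'$, call the heavy and the single edges short. A \emph{cluster} is a component of the spanning subgraph of short edges, and its \emph{ports} are the other half-edges at its vertices. The following clusters will matter.
\begin{itemize}
\item A \emph{root tree} is a tree of heavy edges, possibly a single vertex, that carries one block of size $2r$ and no other ends. It has $r$ ports, each traversed twice. The walks pass through it only along the geodesics between the block and the ports.
\item A \emph{fork} has one port, traversed twice, and two free ends. Each end either sits at the vertex of the port or is joined to it by its own single edge.
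\end{itemize}

\begin{lemma}\label{power}
Always $\sigma\le0$ and $\sigma'\le0$. We have $\sigma=0$ exactly when every cluster is a trivalent vertex without ends, a root tree, or a leaf carrying one free end. We have $\sigma'=0$ exactly when every cluster is a trivalent vertex without ends, a root tree, a fork, or a component of $D$ consisting of a single edge between two free ends.
\end{lemma}

\begin{proof}
Put $a=2$ for $\sigma$ and $a=1$ for $\sigma'$. Consider a cluster with cycle rank $g$, with $d$ ports and $p$ free ends, that contains $u_*$ entire walks. Its contribution to the exponent is
\begin{equation}\label{cluster}
3-3g-d-u_*-ap+\sum_I(|I|/2-3),
\end{equation}
summed over its blocks. If a walk is not contained in the cluster, each of its ends in the cluster uses its own traversal of a port, namely the first exit or the last entry. Hence $p+\sum_I|I|\le2u_*+2d$.

If the cluster has $b\ge1$ blocks, (\ref{cluster}) is at most $3-3b-3g-(a+\frac12)p\le0$. Equality forces $b=1$ and $g=p=0$. Then $u_*=0$, since a tree has no nonempty closed walk, and $|I|=2d$. This is a root tree.

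If it has no ends, (\ref{cluster}) equals $\sum_x(3-d_x)$ minus the number of its edges. This is nonpositive and vanishes only for one trivalent vertex.

If it has only free ends, then $d+u_*\ge1$. For $a=1$ all ports are double, so $p$ is even. In either case $ap\ge2$ and (\ref{cluster}) is nonpositive. Equality requires $g=0$, $ap=2$ and $d+u_*=1$. A walk cannot enter and then leave a tree that has one port. So the cluster is the union of the geodesics from its ends to the port, or it is the geodesic between its two ends. No edge of it is then heavy, and none is double by definition. This gives the remaining cases. Conversely, (\ref{cluster}) vanishes for each listed cluster.
\end{proof}

Call $D$ \emph{principal} if $\sigma=0$ or $\sigma'=0$. A principal diagram has $j\le k$, $m_e\le2k$ and $2s-3\nu\le k$.

\subsection{Summation over all diagrams}
\begin{lemma}\label{sum}
Put $\Theta=\omega^\sigma\delta^{\min(\sigma-\sigma',1)}$.
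\begin{itemize}
\item[(a)] The part of (\ref{exp}) that comes from non-principal diagrams, multiplied by $\one_\cG$, has expectation $o(1)$.
\item[(b)] Replace $q^{-|\ell|}Z(D,\ell)$ by $\bar Z(D)$ in (\ref{exp}). Then the principal diagrams with $s$ edges and given $(\sigma,\sigma')$ contribute at most $C^ss^{-s/6}\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that all degrees are at most $K$. In (a) we first discard the subdivisions $H$ that violate Lemma~\ref{graph}(a), and then apply (\ref{first}).

\emph{Step 1: multigraphs.} There are at most $C^ss^{s-\nu}$ choices for the multigraph with the positions of the ends, even if the half-edges at each vertex are ordered. To see this, explore it breadth first from the at most $2k$ vertices that carry ends. Record the degrees in order of discovery, which edges lead to new vertices, and the position of each such edge at its new vertex. Since $\prod_xd_x\le4^s$, these data have at most $C^s$ values. At most $s-\nu+2k$ edges remain, and each has at most $2s$ choices for its second half-edge.

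At a further cost $C^s$, fix the type of each edge and the sets of walks counted by $u$ and $u'$.

\emph{Step 2: walks.} Fix $\ell$ as well, and put $Q=\sum_{e\text{ heavy}}(m_e-2)\ell_e$. We claim that
\begin{equation}\label{walks}
\sum_{\text{systems of walks}}\rho^{Q}\le C^s(1+\|\Gamma_H\|)^{Cj}.
\end{equation}
Run the walks one after another, and call the first two traversals of each edge \emph{primary}. Fix their directions, in at most $4^s$ ways. An \emph{outlet} is the start of a walk or the finish of a primary traversal. An \emph{inlet} is the finish of a walk or the start of a primary traversal. Each vertex has at most $C_0=2K+k$ outlets and at most $C_0$ inlets.

Deleting the primary traversals leaves connecting walks, possibly empty, of total length $Q$. They match the outlets bijectively to the inlets. This matching and the connecting walks determine the system. Specify the outlets and inlets whose connecting walk is empty, and match them within each vertex; this can be done in at most $C^s$ ways. The remaining outlets and inlets lie at endpoints of heavy edges, so there are $p\le2C_0j$ of each.

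The remaining sum is at most the permanent of the $p\times p$ matrix $\tilde\Gamma$ whose entries are the values of $\Gamma_H$ between the positions of these outlets and inlets. Each row and column of $\Gamma_H$ is repeated at most $C_0$ times, so $\|\tilde\Gamma\|\le C_0\|\Gamma_H\|$. We now use the inner-product formula for the permanent \cite{MN}. With the unit vector $\Psi=p!^{-1/2}\sum_{\pi\in S_p}e_{\pi(1)}\otimes\dots\otimes e_{\pi(p)}$,
\[
\operatorname{per}\tilde\Gamma=\langle\Psi,\tilde\Gamma^{\otimes p}\Psi\rangle\le\|\tilde\Gamma\|^p .
\]
This proves (\ref{walks}).

\emph{Step 3: lengths.} Let $L_1$ and $L_2$ be the total lengths of the single and of the double edges. A walk counted by $u$ has length at most $3Q$. A walk counted by $u'$ has length at most $3Q+L_1$. By (\ref{coef}) and $\omega\delta\ge1$,
\[
\prod_ib_{t_i}(n_i)\le C\omega^{-2k-u}\delta^{u'}(1+Q)^k\Bigl(1+\frac{L_1}{\omega\delta}\Bigr)^ke^{-c(L_1+L_2)^2/\omega^2}.
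\]
In both regimes $\theta\le\exp(C/\omega-1/(\omega\delta))$. Also $Cy-cy^2\le C's-\sqrt s\,y$ for $y\ge0$. Therefore
\[
\prod_ib_{t_i}(n_i)\prod_e\varrho_e^{\ell_e}\le C^s\omega^{-2k-u}\delta^{u'}\,(1+Q)^kq^{-Q/2}\,\exp\Bigl(-\frac{\sqrt s}{\omega}(L_1+L_2)-\frac{L_1}{2\omega\delta}\Bigr).
\]
For $j\ge1$ we have $(1+Q)^kq^{-Q/2}\le C\eta^{-k}\rho^Q\prod_{e\text{ heavy}}e^{-\eta\ell_e/2}$. By (\ref{walks}), the sum of $(1+Q)^kq^{-Q/2}$ over the walks and the heavy lengths is thus at most $C^sN^{o(1)j}$. This also holds for $j=0$. For principal diagrams the sum is at most $C^s$: the walks make at most $2ks$ steps in $D$, each step has at most $K$ choices, and the sums over heavy lengths converge geometrically.

Summing the last exponential over the length of one single or double edge gives at most $\omega/\sqrt s$. For a single edge it also gives at most $2\omega\delta$. We use the second bound on $\min(j',2k+1)$ single edges, and absorb the resulting fixed power of $s$ in $C^s$. Note that
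\[
\min(j',2k+1)+u'-k_0\ge\min(\sigma-\sigma',1).
\]
Together with Step 1, (\ref{alpha}) and (\ref{Zbar}), this bounds the contribution of given $(\nu,s,j,j',u,u')$ by
\begin{equation}\label{master}
C^ss^{s-\nu}s^{-(s-j)/2}N^{o(1)j}\,\Theta=C^ss^{-s/6}s^{(2s-3\nu)/3+j/2}N^{o(1)j}\,\Theta .
\end{equation}
For principal diagrams the factor $N^{o(1)j}$ is absent, and $2s-3\nu$ and $j$ are bounded above. This proves (b).

\emph{Step 4: non-principal diagrams.} Put $y=(2s-3\nu)_++j$. Only vertices with ends can have degree below three, so $3\nu-2s\le4k$. Hence $\max(\sigma,\sigma')\le7k-y$. By Lemma~\ref{power}, also $\max(\sigma,\sigma')\le-\frac12$. Since $\Theta\le\omega^{\max(\sigma,\sigma')}$, (\ref{master}) is at most
\[
C^ss^{-s/6}\bigl(\sqrt s\,N^{o(1)}\bigr)^y\omega^{\min(-1/2,\,7k-y)}.
\]
If $y\le21k+3$, absorb $s^{y/2}$ in $C^s$. Otherwise use $\sqrt s\,N^{o(1)}\le\omega^{2/3}$, which follows from $s\le k\omega\log N$. Both cases give $C^ss^{-s/6}\omega^{-1/3}$. For given $s$ there are polynomially many values of the other parameters, and the sum over $s$ is $O(\omega^{-1/3})$.
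\end{proof}

\subsection{Limits of the moments}
A \emph{cubic diagram} is a multigraph covered by $k$ walks, without heavy edges, in which every vertex is either trivalent without ends or a leaf. Each leaf carries either one free end or two ends of the same block. A block may now occupy several leaves. Define a linear functional on polynomials in the symbols $S^\circ(t)$, $R^\circ_{ab}(t)$ by $\cL_w(1)=1$ and
\begin{equation}\label{L}
\cL_w(O_1^\circ\cdots O_k^\circ)=\sum_{D\text{ cubic}}\int_{\R_+^s}\prod_{i=1}^k\psi_{t_i}\Bigl(\sum_em_{ie}y_e\Bigr)\prod_{e\text{ single}}e^{wy_e}\,dy .
\end{equation}
Here $m_{ie}$ counts the traversals of $e$ by walk $i$. For $w=-\infty$, diagrams with single edges contribute zero.

\begin{proposition}\label{moments}
The series (\ref{L}) converges. The conditional expectation, given $G$, of any product of observables converges in probability. Its limit is obtained by applying $\cL_w$ after the substitutions
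\[
R_{ab}(t)\mapsto c_t\one\{a=b\}+R_{ab}^\circ(t),\qquad
S(t)\mapsto\begin{cases}S^\circ(t)&\text{in (C)},\\ c_t+R^\circ_{00}(t)&\text{in (S)},\end{cases}
\]
where the label $0$ is not otherwise used.
\end{proposition}

\begin{proof}
Consider (\ref{exp}). By Lemma~\ref{sum}, (\ref{first}) and Markov's inequality, only the diagrams with $\sigma=0$ matter in (C). In (S), where $\delta\to0$, only those with $\sigma'=0$ matter. We use the corresponding notion of short edge. Lemma~\ref{sum}(b) bounds the tail in $s$ uniformly in $N$, so we may pass to the limit diagram by diagram, and the limiting series converges.

By Step 3 above, the terms in which an edge that is not short has length below $\log^3N$ contribute $o(1)$ in expectation. The short edges form a forest. By Lemma~\ref{graph}(b) we may therefore replace $q^{-|\ell|}Z(D,\ell)$ by $\bar Z(D)$.

A cluster $T$ with $r$ ports contributes to $\bar Z(D)\prod_e\varrho_e^{\ell_e}$ the factor
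\[
N^{1-r/2}(Kq)^{-r/2}V(T),\qquad V(T)=\prod_{x\in T}(K)_{d_x}\prod_{e\in T}\frac{\varrho_e^{\ell_e}}{Kq}.
\]
A leaf has $V=K$ and factor $\kappa\omega^{3/2}$. A trivalent vertex has factor $\omega^{-3/2}$.

\emph{Root trees.} An edge with $r_e$ ports beyond it has $\varrho_e=q^{1-r_e}$. Send $r$ independent uniform rays from a vertex of the infinite $K$-regular tree. They split into $d$ prescribed groups at the first step with probability $(K)_d/K^r$. A group of $r_e$ rays stays together for $\ell_e-1$ more steps, and then splits into $d_x-1$ prescribed groups, with probability
\[
q^{(1-r_e)(\ell_e-1)}\,\frac{(q)_{d_x-1}}{q^{r_e}}=\varrho_e^{\ell_e}\frac{(K)_{d_x}}{Kq}.
\]
So $K^{-r}V(T)$ is the probability that the rays separate according to $T$. The sum of $V(T)$ over all root trees with $r$ labelled ports, and over their lengths, is therefore $K^r$. Together with the factor $N^{r-1}$ of the block in $\alpha$, this is exactly the weight of $r$ separate leaves.

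\emph{Forks.} Summing over forks with zero, one and two single edges gives
\[
\frac1K\sum_TV(T)=1+\frac{2\theta}{1-\theta}+\frac{\kappa\theta^2}{(1-\theta)^2}=\frac{1-\Delta^2}{(1-\theta)^2}=\chi .
\]
Together with the factor $\chi^{-1}$ of its two ends, a fork has the weight of one leaf. Thus in (S) the free ends pair up as if they formed one more block.

Under these normalized weights, the short lengths are $o(\omega)$ in probability. By (\ref{asym}), (\ref{coef}) and dominated convergence, they can be dropped from the $n_i$. What remains is a Riemann sum for a cubic diagram. Suppose that it has $k$ walks, $k_0$ unpaired free ends, $\nu_1$ leaves and $\nu_3$ trivalent vertices. Then $\nu_1=k+k_0/2$ and $2s=\nu_1+3\nu_3$, so its prefactor is
\[
(\kappa\omega^2)^{-k-k_0/2}(\kappa\omega^{3/2})^{\nu_1}\omega^{-3\nu_3/2}\omega^s=1 .
\]
This gives the integral in (\ref{L}).

It remains to restore the terms $n=0$ and, in (S), the isolated single edges. We have $Nb_t(0)\to c_t$. For $a\ne b$, the term $Nb_t(0)\one\{x_a=x_b\}$ tends to zero in every $L^p$ with $p<\infty$, and is negligible by H\"older's inequality. In (C), $Nb_t(0)/\chi\to0$. In (S), the empty walk and the isolated edge together give each $S(t)$ the additive term
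\[
\frac N\chi\Bigl(b_t(0)+\frac Kq\sum_{n\ge1}b_t(n)\theta^n\Bigr)\sim\frac{c_t}\chi\Bigl(1+\frac Kq\sum_{n\ge1}\Bigl(1+\frac{q-1}Kn\Bigr)\theta^n\Bigr)=c_t .
\]
Here we used (\ref{asym}), (\ref{coef}) and $1/(1-\theta)=o(\omega)$.
\end{proof}

\section{Application to the top eigenpairs}
\subsection{Gaussian reference model}
We identify (\ref{L}) by comparison with a solvable model. Let $W$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$, and put $\tilde J=W+\theta N^{-1}\one\one^{\rm T}$. For this model we set $\omega=N^{1/3}$, $\chi=\omega^2$, $X=\tilde J/2$ and $\xi_i=\omega^2(\Lambda_i-2)$. We take $\theta=1+w/\omega$ if $w\in\R$, and $\theta=0$ if $w=-\infty$. The other definitions are unchanged. Related expansions of Chebyshev polynomials of Gaussian matrices appear in \cite{LZ}.

\begin{lemma}\label{wick}
The joint moments of the Gaussian observables converge to the values given by $\cL_w$ after the substitutions $R_{ab}(t)\mapsto c_t\one\{a=b\}+R^\circ_{ab}(t)$ and $S(t)\mapsto S^\circ(t)$.
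\end{lemma}

\begin{proof}
By Wick's formula, a moment of powers of $\tilde J$ is $\alpha$ times a sum over \emph{gluings} of $k$ paths. A gluing pairs some of the steps, each pair with one of two relative orientations, and identifies the ends in each block. If the resulting multigraph has $V$ vertices and $E$ edges, and $L_1$ steps are unpaired, its weight is $N^{V-E}\theta^{L_1}$.

A \emph{fold} is a pair of consecutive steps of one path, glued with opposite orientations. Removing a fold does not change the weight. Now
\[
U_n(\tilde J/2)=\sum_p(-1)^p\binom{n-p}p\tilde J^{\,n-2p},
\]
and $\binom{n-p}p$ counts the sets of $p$ disjoint pairs of consecutive steps. By inclusion and exclusion, replacing each $\tilde J^n$ by $U_n(X)$ keeps exactly the gluings without folds. If all paths are nonempty, such a gluing gives a diagram without heavy edges, together with lengths, and is determined by these data. We obtain (\ref{exp}), restricted to these diagrams, with $a_t$ in place of $b_t$ and $N^{\nu-s}$ in place of $q^{-|\ell|}Z$.

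Degrees are now unbounded, so Step 2 of Lemma~\ref{sum} needs a replacement. Link two half-edges at a vertex whenever a walk passes from one to the other. Each half-edge has at most two links. By the definition of a gluing, the links at a vertex without ends form one path or one cycle, and those at a vertex with ends form a union of paths. So the half-edges at each vertex can be ordered in such a way that links join cyclic neighbors. On an ordered multigraph there are at most $(2s)^k3^{2s}$ such systems of walks. Steps 1, 3 and 4 now apply with $j=0$ and $\delta=1$, and only $\sigma=0$ survives.

Each root tree is now one vertex of degree $r$. Splitting it into $r$ leaves multiplies $N^{\nu-s}$ by $N^{r-1}$, which is the factor of that block in $\alpha$. Every cubic diagram, with any lengths, arises once in this way, because the links at a trivalent vertex are connected. By (\ref{asym}) the Riemann sums converge to (\ref{L}). Finally $Na_t(0)\to c_t$, and the terms $n=0$ are restored as before.
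\end{proof}

Let $g_{ia}$, for $i\ge1$ and $a\ge0$, be independent standard Gaussians, independent of $\beta$.

\begin{lemma}\label{goe}
In the Gaussian model, $\xi_i\Rightarrow\zeta_i(w)$ and $v_i(x_a)\Rightarrow g_{ia}$, jointly over finitely many $i$ and $a$. If $w\in\R$, then jointly with these $\hat M_i\Rightarrow|\phi_i^w(0)|$.
\end{lemma}

\begin{proof}
By \cite[Theorem 1.2]{BV2}, $\xi_i\Rightarrow\zeta_i(w)$ jointly over finitely many $i$ and finitely many values of $w$, with the same $W$. The sum $\sum_{i\le l}\xi_i$ is convex in $w$, with derivative $\sum_{i\le l}\hat M_i^2$. Its limit $\sum_{i\le l}\zeta_i(w)$ has derivative $\sum_{i\le l}\phi_i^w(0)^2$, by first-order perturbation of the simple eigenvalues of (\ref{form}). The derivative of a convex function lies between its left and right difference quotients. Letting $N\to\infty$, and then letting the step of the quotients tend to zero, gives the joint convergence of the $\hat M_i$.

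In particular $M_i\to0$ in probability. The law of $\tilde J$ is invariant under rotations that fix $\one$. Condition on the eigenvalues and on the projections of the eigenvectors on $\one$. The parts of $v_1,\dots,v_l$ orthogonal to $\one$ then form a uniformly rotated family, with Gram matrix $N$ times a matrix that tends to the identity. This gives the limit of the components. For $\theta=0$ use the full orthogonal invariance.
\end{proof}

\subsection{Single degree model}
\begin{theorem}\label{thmmain}
Fix $K\ge3$ and $p\ge1$. For the matrix $J$,
\[
\bigl(\xi_i,\hat M_i,v_i(x_1),\dots,v_i(x_p)\bigr)_{i\le p}\Rightarrow
\begin{cases}
\bigl(\zeta_i(w),|\phi_i^w(0)|,g_{i1},\dots,g_{ip}\bigr)_{i\le p}&\text{in (C)},\\[2pt]
\bigl(\zeta_i(-\infty),|g_{i0}|,g_{i1},\dots,g_{ip}\bigr)_{i\le p}&\text{in (S)}.
\end{cases}
\]
The conditional law given $G$ converges weakly to the same limit, in probability. In both regimes and for each fixed $i$, the empirical distribution of the components of $v_i$ converges weakly to the standard Gaussian in probability, and $\Prob(\max_x|v_i(x)|>N^\varepsilon)\to0$ for every $\varepsilon>0$.
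\end{theorem}

\begin{proof}
Every subsequence has a further subsequence along which Proposition~\ref{moments} holds almost surely, for all products with rational parameters. It therefore suffices to fix a sequence of graphs for which all these moments converge. We treat this sequence and the Gaussian model in parallel.

Consider the measures on $\R$ that give the point $\xi_i$ the masses
\begin{equation}\label{masses}
1,\qquad \hat M_i^2,\qquad (v_i(x_a)+v_i(x_b))^2\quad(1\le a\le b\le p),
\end{equation}
respectively. In regime (S), the Gaussian counterpart of the second measure has masses $v_i(x_0)^2$. Each measure has total mass $O(N)$. Under the substitution $\xi=2\omega^2(z-1)$, the integral of $f_t(z)$ against each of them is a sum of observables. By Proposition~\ref{moments} and Lemma~\ref{wick}, the joint moments of these integrals have the same limits in the two models.

\emph{Laplace transforms.} Put $z_N=1+\omega^{-2}\log\log N$. For $|z|\le z_N$ we have $|U_n(z)|\le(n+1)\exp(2n\omega^{-1}\sqrt{\log\log N})$. The bound (\ref{coef}) also holds for the discarded coefficients, so
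\[
f_t(z)=z^h(1+z)/2+O(N^{-10})\qquad(|z|\le z_N).
\]
Let $\bar f_t(z)=f_t(z)+f_t(-z)$. All terms in our expansions are nonnegative, so the observables formed with $\bar f_t$ also have bounded moments. The function $\bar f_t$ is at least $-O(N^{-10})$ on $[-1,1]$ and increases with $|z|$ outside it. Also $\bar f_t(z_N)\to\infty$. Markov's inequality for $\operatorname{tr}\bar f_t(X)+1$ shows that the event $\Omega=\{\|X\|\le z_N\}$ has probability $1-o(1)$.

For $|z|\le z_N$,
\[
|f_t(z)-e^{t\xi}|\le o(1)\bar f_t(z)+O(N^{-10}).
\]
Indeed, both terms on the left are $O(N^{-10})$ unless $z$ is within $\omega^{-2}\log^2N$ of $\pm1$. Near $1$ we have $h\log z=t\xi+o(1)$, and near $-1$ we have $1+z=o(1)$. By H\"older's inequality, for any list $\mu_1,\dots,\mu_k$ of the measures (\ref{masses}),
\begin{equation}\label{laplace}
\E\Bigl[\one_\Omega\prod_{l=1}^k\int e^{t_l\xi}\,d\mu_l\Bigr]
\end{equation}
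has the same finite limit in both models, for all positive rational $t_l$.

Tilt the measure $\E[\one_\Omega\,\mu_1\otimes\dots\otimes\mu_k]$ on $\R^k$ by the exponential of the sum of the coordinates. The continuity theorem for moment generating functions shows that the tilted measures have the same weak limit in both models. Hence the joint moments of the variables $\one_\Omega\int\varphi\,d\mu_l$, for continuous compactly supported $\varphi$, have the same limits. By Lemma~\ref{goe} and uniform integrability, these limits are the moments of the random measures built from the limit variables in the theorem.

\emph{The moments determine the limit.} It suffices to show that each limit measure gives $[-r,\infty)$ a mass with a finite exponential moment. By interlacing, the spike changes the number of eigenvalues in a half-line by at most one. With matching normalizations, every second point of the superposition of independent GOE spectra of sizes $N$ and $N+1$ forms a spectrum of the Gaussian unitary ensemble \cite{FR}. The count for that determinantal process is a sum of independent Bernoulli variables, and its mean is bounded. This settles the counting measure. The measures with Gaussian masses follow by conditioning on the count. For the masses $\phi_i^w(0)^2$, convexity and interlacing give
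\[
\sum_{i\le l}\phi_i^w(0)^2\le\sum_{i\le l}\bigl(\zeta_i(w+1)-\zeta_i(w)\bigr)\le\zeta_1(w+1)-\zeta_l(w).
\]
So the mass of $[-r,\infty)$ is at most $(\zeta_1(w+1)+r)_+$. Finally $\E e^{\zeta_1(w+1)}<\infty$, by Fatou's lemma and (\ref{laplace}) for the Gaussian model.

\emph{Conclusion.} The measures (\ref{masses}) thus converge jointly in law in the vague topology. By (\ref{laplace}), $\limsup_N\Prob(\xi_1>r)\le Ce^{-r}$. The limiting counting measure is simple and has infinitely many points. Hence the top $p$ points converge together with their masses. The masses determine $(v_i(x_a))_{a\le p}$ up to a sign, and that sign is uniform by our choice of basis. This proves the joint limit.

The asymptotic independence of $v_i(x_1)$ and $v_i(x_2)$ shows that $N^{-1}\sum_x\varphi(v_i(x))$ has vanishing variance for bounded continuous $\varphi$. This gives the empirical distribution. By (\ref{laplace}), $\one_\Omega e^{k\xi_i}N^{-1}\sum_xv_i(x)^{2k}$ has bounded expectation for every $k$. Since $\xi_i$ is tight, taking $k>1/(2\varepsilon)$ gives the last assertion.
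\end{proof}

\subsection{The scaling function}
The hypothesis (\ref{hyp}) concerns averages. These could in principle be dominated by the rare graphs that we have discarded, so one more estimate is needed.

\begin{theorem}\label{thmF}
Fix $K\ge3$ and $\lambda\in\R$, and let $\Delta=\Dc(1+\lambda N^{-1/3})$. Then
\[
\lim_{N\to\infty}N^{1/6}\,\E M_1=F(\lambda):=\kappa^{1/2}A^{1/3}\,\E|\phi_1^w(0)|,\qquad w=A^{1/3}\lambda .
\]
Moreover $F(\lambda)\sim\sqrt{2K\lambda/(K-2)}$ as $\lambda\to+\infty$, and $F(\lambda)\to0$ as $\lambda\to-\infty$.
\end{theorem}

\begin{proof}
We have $N^{1/6}M_1=\kappa^{1/2}A^{1/3}\hat M_1$. By Theorem~\ref{thmmain}, the limit follows once we show that $\E M_1^2\le CN^{-1/3}$.

Let $\epsilon_x$ be independent uniform signs, and put $J'_{xy}=\epsilon_xJ_{xy}\epsilon_y$ and $v'(x)=\epsilon_xv_1(x)$. Then $v'$ is a uniformly chosen first eigenvector of $J'$, so it is conditionally independent of $\epsilon$ given $J'$. With $\Xi_{xy}=\E[\epsilon_x\epsilon_y\mid J']$,
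\[
\E M_1^2=N^{-2}\,\E\,v'^{\rm T}\Xi v'\le N^{-1}\Bigl(\sum_{x,y}\E\,\Xi_{xy}^2\Bigr)^{1/2}.
\]
The information-percolation inequality \cite[Proposition 3.2 and Theorem 3.6]{AB} states that $\E\,\Xi_{xy}^2$ is at most the probability that $x$ and $y$ are connected in bond percolation on $G$ with parameter $\Delta^2$. We must therefore show that the expected sum of the squared component sizes is $O(N^{4/3})$.

Here $\Delta^2\le(1+CN^{-1/3})/q$. We use two estimates of Nachmias and Peres. On every $K$-regular graph, the component of a given vertex has more than $l$ vertices with probability at most $C(l^{-1/2}+N^{-1/3})$ \cite[proof of Proposition 1]{NP}. On the random regular graph, the largest component has at least $aN^{2/3}$ vertices with probability at most $Ce^{-ca^3}/a$ \cite[Theorem 2]{NP}.

By the first estimate, components of size at most $N^{2/3}$ contribute $O(N^{4/3})$. Let $Y_1$ and $Y_2$ be the sums of the sizes and of the squared sizes of the larger components. The van den Berg--Kesten inequality, applied given $G$, and the first estimate yield $\E(Y_1^2-Y_2)\le CN^{4/3}$. Since $Y_2$ is at most $Y_1$ times the largest size, the second estimate and the Cauchy--Schwarz inequality give
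\[
\E Y_2\le CN^{2/3}\bigl(\E Y_2+CN^{4/3}\bigr)^{1/2}.
\]
Hence $\E Y_2=O(N^{4/3})$, as required.

For the asymptotics of $F$ we use the smoothing $\bar\beta(y)=\int_y^{y+1}\beta$ of \cite{RRV}. Integration by parts gives
\[
\int\phi^2d\beta=\int\bar\beta'\phi^2-2\int(\beta-\bar\beta)\phi\phi'+\bar\beta(0)\phi(0)^2 .
\]
The variable $Y=\sup_y(1+y)^{-1/4}(|\bar\beta'|+|\beta-\bar\beta|)$ has all moments. For normalized $\phi$ we have $\phi(0)^2\le2\|\phi'\|$. For $0<\varepsilon<1$, Young's inequality then gives
\[
\Bigl|2\int\phi^2d\beta\Bigr|\le\varepsilon\int(\phi'^2+y\phi^2)+Y_\varepsilon,\qquad Y_\varepsilon=C_\varepsilon(1+Y^4).
\]
It follows that $\zeta_1(w)\le w_+^2/(1-\varepsilon)+Y_\varepsilon$. A fixed test function that vanishes at $0$ gives $\zeta_1(w)\ge-C-Y_\varepsilon$ for all $w$. For $w\ge1$, the test function $\sqrt{2w}\,e^{-wy}$ gives $\zeta_1(w)\ge(1-\varepsilon)w^2-1-Y_\varepsilon$.

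Thus $\zeta_1(w)/w^2\to1$ almost surely as $w\to\infty$. By convexity, $\phi_1^w(0)^2=\zeta_1'(w)\sim2w$ almost surely, and
\[
\E\,\zeta_1'(w)\le w^{-1}\E\bigl(\zeta_1(2w)-\zeta_1(w)\bigr)\le Cw\qquad(w\ge1).
\]
Hence $\E|\phi_1^w(0)|\sim\sqrt{2w}$. Since $\kappa A=K/(K-2)$, this is the stated behavior at $+\infty$. For $w<0$, convexity gives $\E\,\zeta_1'(w)\le|w|^{-1}\E(\zeta_1(0)-\zeta_1(w))\le C/|w|$, so $F$ vanishes at $-\infty$.
\end{proof}

For $K=4$, the case simulated in \cite{KTW}, we have $A=3$ and $\kappa=2/3$. The scaling plot there should therefore approach $\sqrt{2/3}\;3^{1/3}\,\E|\phi_1^w(0)|$ with $w=3^{1/3}\lambda$, a curve that is asymptotic to $2\sqrt\lambda$.

\section{Summary}
We have determined the limit laws of the top eigenpairs of the single degree model in and below the critical window, for every fixed $K\ge3$. The magnetization has order $N^{-1/2}(\Dc-\Delta)^{-1}$ below the window and order $N^{-1/6}$ inside it, while the components remain Gaussian. The scaling hypothesis of \cite{KTW} holds. Up to an explicit rescaling of the two axes, its scaling function is the same for every degree and for the spiked GOE.

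Biases above the window are not treated here, and below the window we prove convergence of the magnetization in law but not in mean. The proof uses both the constant degree and the constant modulus of the entries, since these make sums over non-backtracking walks polynomials in $J$. It does not apply to the mixtures of degrees that were also considered in \cite{KTW}.

\end{document}
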